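\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qp}{\operatorname{qp}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Compact Deterministic Feature Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compact feature maps for kernels usually owe their small size to a random
projection. We show that, for fixed degree $r$ and accuracy $\eps$, randomness
is not needed to reach the optimal order in the input dimension $d$. We construct
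an explicit map with $O_{r,\eps}(d)$ features, computable in $O_{r,\eps}(d)$
arithmetic operations, that approximates the normalized polynomial kernel within
$\eps$ on every pair of unit vectors. The hidden factor is quasi-polynomial in
$\eps^{-1}\log 4r$. The same holds for the Gaussian kernel on a ball of radius
$\sqrt r$. For $s$-sparse inputs, again with $r$ and $\eps$ fixed,
$s\cdot\exp(\mathrm{poly}\log\log(d/s))$ features suffice. Linear projections of
these sizes would resolve the open problems of explicit Euclidean sections and
explicit restricted isometries. Our projections are non-linear. In particular,
we give an explicit non-linear map that preserves all Euclidean distances
between $s$-sparse vectors within a factor $1\pm\eps$, in dimension
$s\cdot\exp(O(\eps^{-3/2})+\mathrm{poly}\log\log(d/s))$. The results are
asymptotic, and their dependence on $\eps$ is worse than that of random maps.
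\end{abstract}

\section{Introduction}

A feature map for a kernel $\K$ is a function $G:\R^d\to\R^E$ with
$\ip{G(x)}{G(y)}\approx\K(x,y)$. It turns a kernel machine into a linear model,
whose cost is governed by $E$ and not by the number of support
vectors~\cite{RR}. For the polynomial kernel $(\ip xy+q)^r$, Hamid, Xiao,
Gittens and DeCoste~\cite{HXGD} observed that the earlier maps~\cite{KK,PP} use
their coordinates poorly. Their CRAFTMaps compute many non-linear features and
then compress them with a Johnson--Lindenstrauss projection~\cite{JL}. The up
projection supplies accuracy, and the random down projection supplies
compactness.

A random projection of a net shows that, for fixed $r$ and $\eps$, there are maps
with $E=O(d)$ and error $\eps$ on the entire sphere. No map can use fewer than
$\Omega(d)$ features. Uniform accuracy matters once a model is deployed, because
its inputs may then depend on the map. However, no efficient test is known for
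whether a sampled map has this property. This raises the question of whether a
map of optimal order can be written down.

The direct approach is to derandomize the projection matrix, and it meets two
long-standing problems. For dense inputs one needs an explicit near-isometric
linear embedding of $\ell_2^d$ into $\ell_1^{O(d)}$. For $s$-sparse inputs one
needs an explicit restricted isometry with far fewer than $s^2$ rows. To our
knowledge both are open.

A feature map is non-linear in any case, so its down projection need not be a
matrix. We show that this freedom removes both obstacles. Write $\qp(\kappa)$
for a quantity bounded by $\exp(C\ln^C\kappa)$, with $C$ an absolute constant.
For the normalized polynomial kernel of degree $r$ on the unit sphere, and for
the Gaussian kernel on a ball of radius $\sqrt r$, we construct deterministic
maps with uniform error $\eps$ and
\[
 E\le d\cdot\qp(\eps^{-1}\ln 4r).
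\]
Their evaluation time obeys the same bound (Theorem~\ref{thm:main}). A further
search, whose cost depends only on $r$ and $\eps$, lowers the size to
$d\cdot(\eps^{-1}\ln4r)^{O(1)}$. For comparison, every map for $\ip xy^r$ with
error $1/10$ has $E=\Omega(d\log 2r)$.

For sparse inputs we construct a non-linear $F$ such that
\[
 (1-\eps)\norm{x-y}^2\le\norm{F(x)-F(y)}^2\le(1+\eps)\norm{x-y}^2
 \qquad\text{for all $s$-sparse }x,y .
\]
Its dimension is $s\cdot\exp(O(\eps^{-3/2})+\mathrm{poly}\log\log(d/s))$
(Theorem~\ref{thm:sparse}). If $\eps$ is fixed and $s=d^{1/3}$, for example,
this is $s^{1+o(1)}$, while known explicit matrices have about $s^2$ rows.
Feature maps of size $s^{1+o(1)}$ follow for fixed $r$.

Both constructions rest on one operation. Each coordinate is multiplied by a
unit vector that turns slowly with the logarithm of the coordinate's rank. This
nearly preserves all distances, yet it sends large and small coordinates to
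orthogonal spaces, where they can be treated separately. After the down
projection, the kernel has to be approximated only in a dimension that does not
depend on $d$. The two steps of a CRAFTMap thus appear in the opposite order.

\section{Related Work}

Random features were introduced for shift-invariant kernels in~\cite{RR} and for
polynomial kernels in~\cite{KK,PP,HXGD}. Recursive sketches make the dependence
on the degree polynomial~\cite{Ahle,SWYZ}. Hadamard-based maps for the Gaussian
kernel run in near-linear time, with guarantees for each pair~\cite{MSW} or
uniformly on a bounded set~\cite{CN}. All of these maps are randomized.

Deterministic maps have been obtained from Taylor expansions~\cite{CKS},
quasi-Monte Carlo rules~\cite{ASYM} and quadrature~\cite{DDR}. At fixed accuracy,
the Taylor and sparse-grid maps have size polynomial in $d$, with an exponent that
grows with the radius and with $1/\eps$. The correlation amplifiers
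of~\cite{KKKO} have size linear in $d$, but take inputs in $\{\pm1\}^d$. The
difficulty on the sphere is that coordinates occur on about $\log d$ different
scales.

The closest results concern linear embeddings. Indyk~\cite{Indyk} embeds
$\ell_2^d$ almost isometrically into $\ell_1$ with dimension
$d\cdot 2^{(\log\log d)^{O(1)}}$; see also~\cite{FHS,KRS}. His construction,
followed by the standard maps of \S\ref{ss:up}, would give $d^{1+o(1)}$ features.
With dimension $O(d)$, the embedding of~\cite{GLR} has distortion that grows with
$d$. We use Indyk's method, in the form given in~\cite{FHS}, only on blocks whose
size is independent of $d$.

Explicit restricted isometries have about $s^2$ rows~\cite{DeVore}, improved to
$s^{2-c_0}$ for a small $c_0>0$ in a restricted range~\cite{BDFKK}. Lossless
expanders give nearly linear size for the $\ell_1$ norm~\cite{BGIKS}.
Randomized non-linear embeddings of non-negative sparse vectors are studied
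in~\cite{SWZ}.

Our rotation comes from functional analysis. Logarithmic spirals are classical
examples of near-isometries that are far from linear~\cite{John,Mat}.
Multiplying coordinates by the logarithm of their size or rank goes back to
Kalton and Peck~\cite{KP} and Kalton~\cite{Kalton}. Our contribution is to
combine a Lipschitz form of this operation with expanders, and so obtain
explicit dimension reduction in $\ell_2$.

\section{Compact Deterministic Feature Maps}

We first collect the tools we cite and explain the obstacles to linear
projections. We then construct the down and up projections, and finally bound
the error and cost of their composition.

\subsection{Preliminaries}

Norms are Euclidean unless marked, and $B^d$ and $S^{d-1}$ are the unit ball and
sphere. The symbol $\Ex$ denotes the average over a finite set. We count
operations on real numbers, including elementary functions and rounding, at unit
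cost. Bounds of the form $\qp(\kappa)$, $\kappa\ge2$, are closed under products
and composition. Let $\nu(a)=a/\norm a$, with $\nu(0)$ a fixed unit vector. Since
$\ip a{a'}=\norm a\norm{a'}\ip{\nu(a)}{\nu(a')}$,
\begin{equation}\label{eq:normalize}
 |\ip{\nu(a)}{\nu(a')}-\ip a{a'}|
 \le\bigl|1-\norm a\norm{a'}\bigr|
 \le\bigl|\norm a^2-1\bigr|+\bigl|\norm{a'}^2-1\bigr| .
\end{equation}
We use four known constructions.

\medskip\noindent\textbf{Lossless Expanders}~\cite[\S7]{CRVW}\textbf{:}
There is an absolute constant $c\ge1$ with the following property. For
$1\le n\le d$ and $0<\xi\le1/4$, there is a bipartite multigraph with left side
$[d]$, left degree $D$, and $M$ right vertices, where $M$ is a power of two and
\begin{equation}\label{eq:crvw}
 D\le\exp\bigl(c\ln^c(\xi^{-1}\ln(4d/n))\bigr),\qquad M\le\xi^{-c}nD,
\end{equation}
in which every $S\subseteq[d]$ with $|S|\le n$ has at least $(1-\xi)D|S|$
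neighbors. It can be built in time polynomial in $d$, $D$ and $1/\xi$. We call
$n$ the \emph{capacity}, $\xi$ the \emph{loss}, and the right vertices
\emph{buckets}. A bucket is \emph{crowded} by $S$ if it receives at least two
edges from $S$. Counting edges shows that, for $|S|\le n$,
\begin{equation}\label{eq:crowded}
 \text{at most $\xi D|S|$ buckets are crowded, and they receive at most
 $2\xi D|S|$ edges from $S$.}
\end{equation}

\noindent\textbf{Expander Walks}~\cite{HLW,Healy}\textbf{:}
On a vertex set $V$ whose size is a power of four, the Margulis graph is
explicit and $8$-regular, and its non-trivial normalized eigenvalues are at most
$5\sqrt2/8$ in absolute value. Let $v_0,\dots,v_\ell$ be a uniformly chosen walk.
For complex functions $f,g$ bounded by $1$,
\begin{equation}\label{eq:mixing}
 |\Ex f(v_0)g(v_\ell)-\Ex f\,\Ex g|\le(5\sqrt2/8)^\ell .
\end{equation}
For sets $A_1,\dots,A_\ell\subseteq V$ of densities $\mu_1,\dots,\mu_\ell$, and
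an absolute constant $c_1>0$,
\begin{equation}\label{eq:chernoff}
 \Pr\Bigl(\Bigl|\frac1\ell\sum_{i=1}^\ell(1_{A_i}(v_i)-\mu_i)\Bigr|>\eps\Bigr)
 \le2e^{-c_1\eps^2\ell}.
\end{equation}

\noindent\textbf{Uncertainty Relations}~\cite{Indyk,FHS}\textbf{:}
For $n\ge1$ and $0<\eps\le1/2$ there are $\qp(n/\eps)$ explicit unitary matrices
$U$ of order $2^n$, and a partition of the coordinates into $A$ equal blocks of
size $\qp(n/\eps)$, such that every vector $z$ satisfies
\begin{equation}\label{eq:fhs}
 \Ex_{U}\,\Ex_{a\in[A]}\,\bigl|A\norm{(Uz)_a}^2-\norm z^2\bigr|\le\eps\norm z^2 .
\end{equation}
Here $(Uz)_a$ is the $a$th block. Each $U$ is composed of Hadamard gates and
permutations, and can be applied in $2^n(n/\eps)^{O(1)}$ operations. (When $\eps$
is exponentially small in $n$, take $A=1$.)

\medskip\noindent\textbf{Incoherent Matrices}~\cite{DeVore}\textbf{:}
For $p\ge1$ there is an explicit matrix with $\Delta$ columns and
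$O((p\,\eps^{-1}\log2\Delta)^2)$ rows that preserves the squared norm of every
$p$-sparse vector within a factor $1\pm\eps$.

\subsection{Limitations of Linear Projections}

The following packing argument sets the target size.

\begin{lemma}\label{lem:lower}
Let $d\ge2$. If $G:S^{d-1}\to\R^E$ approximates $\ip xy^r$ within $1/10$ on all
pairs, then $E=\Omega(d\log2r)$. If it does so on the $s$-sparse unit vectors and
$d\ge16s$, then $E=\Omega(s\log(d/s))$.
\end{lemma}

\begin{proof}
Let $P$ be a set of admissible inputs with $|\ip xy|^r\le1/2$ for distinct
$x,y\in P$. Their images have squared norms at most $1.1$ and squared distances
at least $0.6$. Comparing volumes gives $|P|\le4^E$.

The set $\{y:|\ip xy|>\rho\}$ has spherical measure at most
$(1-\rho^2)^{(d-1)/2}$. A greedy choice therefore gives
$|P|\ge(1-4^{-1/r})^{-(d-1)/2}$, which proves the first claim. For the second,
take a greedy code of length $s$ and distance at least $s/2$ over an alphabet of
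size $A=\lfloor d/s\rfloor$. It has at least $(\sqrt A/2)^s$ words. Let $P$
consist of their normalized indicator vectors.
\end{proof}

Let $0\in X\subseteq B^d$. We call maps $\pi_1,\dots,\pi_L:X\to\R^k$ with
$\pi_i(0)=0$ an \emph{$(\eps,\delta)$-family} for $X$ if
\begin{equation}\label{eq:family}
 \Ex_i\,\bigl|\norm{\pi_i(x)-\pi_i(y)}^2-\norm{x-y}^2\bigr|
 \le\eps\norm{x-y}^2+\delta\qquad\text{for all }x,y\in X .
\end{equation}
Its \emph{width} is $k$ and its \emph{size} is $Lk$. A family is a deterministic
substitute for a random down projection: one applies all its members and
averages the resulting kernel estimates. We want constant width and size $O(d)$.

Suppose that such a family for $B^d$ were linear. Then
$\Ex_i\norm{\pi_i(z)}=(1\pm(\eps+\delta))\norm z$ for all $z$, and embedding
each $\R^k$ into $\ell_1$ would give an explicit near-isometry from $\ell_2^d$
into $\ell_1^{O(d)}$. Likewise, stacking a linear family for the $s$-sparse
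vectors gives a restricted isometry with $Lk$ rows. Neither implication applies
directly to non-linear maps.

\subsection{Rotating Coordinates by Rank}

The rank of a coordinate is discontinuous at ties, so we smooth it. For
$x\in\R^n$ and $t>0$, put
\[
 N_x(t)=\sum_l\min\{1,(x_l/t)^4\}.
\]
The \emph{soft rank} of a non-zero coordinate is $N_i(x)=N_x(|x_i|)$. It has
three elementary properties.
\begin{itemize}
\item[(R1)] $|\{l:|x_l|\ge|x_i|\}|\le N_i(x)\le|\supp x|$. Hence, for $p>0$,
fewer than $p$ coordinates have soft rank below $p$: apply the first inequality
to the smallest of them.
\item[(R2)] $N_x$ is non-increasing, and $N_x(t/2)\le16N_x(t)$.
\item[(R3)] $t^2N_x(t)=\sum_{l\in\supp x}x_l^2\min\{t^2/x_l^2,\,x_l^2/t^2\}
\le\norm x^2$.
\end{itemize}
We will replace each $x_i$ by $x_i\alpha_i(x)$, where $\alpha_i(x)$ is a unit
vector, arbitrary if $x_i=0$. Any such replacement preserves norms and satisfies
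\begin{equation}\label{eq:identity}
 \sum_i\norm{x_i\alpha_i(x)-y_i\alpha_i(y)}^2
 =\norm{x-y}^2+\sum_ix_iy_i\norm{\alpha_i(x)-\alpha_i(y)}^2 .
\end{equation}
The next lemma bounds the last sum with no dependence on the dimension.

\begin{lemma}\label{lem:spiral}
Let $v$ be an $\eta$-Lipschitz path from $[0,\infty)$ to the unit sphere of a
Euclidean space, and let $\alpha_i(x)=v(\ln N_i(x))$. Then for all $x,y\in\R^n$,
\[
 \sum_i|x_iy_i|\,\norm{\alpha_i(x)-\alpha_i(y)}^2\le(27\eta)^2\norm{x-y}^2 .
\]
\end{lemma}

\begin{proof}
Taking absolute values of the coordinates leaves the left side unchanged and
does not increase the right side. Both sides are continuous, so we may assume
that all coordinates are positive. Let $z$ traverse the segment from $x$ to $y$
in unit time. Put $g_i=\dot z_i/z_i$ and $N_i=N_i(z)$. Two coordinates of $z$
agree either at all times or at most once. So at almost every time
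\[
 \frac{d}{dt}\ln N_i=4\sum_{l:\,z_l<z_i}w_{il}(g_l-g_i),
 \qquad w_{il}=\frac{(z_l/z_i)^4}{N_i}.
\]
The weights in this sum add up to at most $1$, so its square is at most
$32(g_i^2+\sum_lw_{il}g_l^2)$. Therefore
\[
 \sum_iz_i^2\Bigl(\frac{d}{dt}\ln N_i\Bigr)^2
 \le32\norm{\dot z}^2
 +32\sum_l\dot z_l^2\sum_{i:\,z_i>z_l}\frac{(z_l/z_i)^2}{N_i}.
\]
Fix $l$, and group the indices $i$ by the interval $[2^jz_l,2^{j+1}z_l)$ that
contains $z_i$. In a group with $m$ members, each has $N_i\ge m/16$. The inner
sum is thus at most $16\sum_{j\ge0}4^{-j}=64/3$, and the whole expression is at
most $27^2\norm{\dot z}^2$.

The curve $(z_i\alpha_i(z))_i$ is Lipschitz, and $\alpha_i$ is orthogonal to
$\dot\alpha_i$. Its squared speed is almost everywhere
\[
 \norm{\dot z}^2+\sum_iz_i^2\norm{\dot\alpha_i}^2
 \le(1+(27\eta)^2)\norm{x-y}^2 .
\]
The squared distance between its endpoints obeys the same bound. Comparing with
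\eqref{eq:identity} proves the lemma.
\end{proof}

\subsection{Down Projection of Sparse Inputs}

An expander spreads a sparse vector over buckets, but a few buckets may receive
very many coordinates, and these spoil the Euclidean norm. We rotate the excess
out of each bucket and pass it on to a smaller expander.

\begin{theorem}\label{thm:sparse}
For $1\le s\le d$ and $0<\eps\le1/2$ there is a map $F$ from the $s$-sparse
vectors of $\R^d$ to $\R^m$, with $F(0)=0$ and
\[
 m\le s\cdot\exp\bigl(O(\eps^{-3/2})+O((\ln\ln(16d/s))^c)\bigr),
\]
such that $\bigl|\norm{F(x)-F(y)}^2-\norm{x-y}^2\bigr|\le\eps\norm{x-y}^2$ for
all $s$-sparse $x,y$. It can be built and evaluated deterministically in time
polynomial in $d$ and the bound on $m$.
\end{theorem}

\begin{proof}
\emph{One round.} Suppose the inputs have at most $n$ non-zero coordinates, and
fix $\eta>0$. Take a lossless expander of capacity $n$ and loss $1/16$. Split
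its buckets so that each has at most $\lceil dD/M\rceil=O(d/n)$ edges. This at
most doubles $M$ and does not reduce expansion.

For a bucket $b$, let $x^b$ be the vector indexed by the edges into $b$, with
entry $x_i$ on an edge from $i$. For such an edge $e$ with $x_i\ne0$, set
\[
 \theta_e(x)=\min\{\eta\ln N_e(x^b),\ \pi/2\}.
\]
Collect the $D$ edges at $i$ into the vectors
$\mathbf c_i=D^{-1/2}(\cos\theta_e)_e$ and
$\mathbf s_i=D^{-1/2}(\sin\theta_e)_e$. Then
$\alpha_i=(\mathbf c_i,\mathbf s_i)$ is a unit vector. Apply
Lemma~\ref{lem:spiral} in every bucket, add, and divide by $D$ to obtain
\[
 \sum_i|x_iy_i|\,\norm{\alpha_i(x)-\alpha_i(y)}^2\le(27\eta)^2\norm{x-y}^2 .
\]
Next define the unit vector
\[
 \beta_i=\nu\bigl(\mathbf c_i,\ \max\{\norm{\mathbf s_i}-\tfrac12,0\}\bigr)
 \in\R^{D+1}.
\]
The argument of $\nu$ is a $1$-Lipschitz function of $\alpha_i$. It lies within
$1/2$ of the unit vector $(\mathbf c_i,\norm{\mathbf s_i})$, so its norm is at
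least $1/2$, and on such vectors $\nu$ is $2$-Lipschitz. Hence
$\norm{\beta_i(x)-\beta_i(y)}\le2\norm{\alpha_i(x)-\alpha_i(y)}$.

Place the first $D$ entries of $x_i\beta_i(x)$ on the edges at $i$, and call the
resulting edge vector $H(x)$. The last entries form a residual $x'\in\R^d$. By
\eqref{eq:identity},
\begin{equation}\label{eq:round}
 \bigl|\norm{H(x)-H(y)}^2+\norm{x'-y'}^2-\norm{x-y}^2\bigr|
 \le(54\eta)^2\norm{x-y}^2 .
\end{equation}

Both parts are simpler than $x$. First, $H(x)_e\ne0$ requires
$N_e(x^b)<p:=e^{\pi/(2\eta)}$. By (R1), $H(x)$ has fewer than $p$ non-zero
entries in each bucket. Second, $x_i'\ne0$ requires
$\norm{\mathbf s_i}>1/2$, so more than $D/4$ edges at $i$ have $\theta_e>0$.
These edges have $N_e>1$, and by (R1) they end in buckets crowded by $\supp x$.
By \eqref{eq:crowded} there are at most $D|\supp x|/8$ such edges in all. Hence
$|\supp x'|\le|\supp x|/2$.

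\emph{Iteration.} For $j=1,\dots,\lfloor\log_2s\rfloor+1$, apply a round to the
previous residual, with capacity $n_j=2^{1-j}s$ and
$(54\eta_j)^2=\eps/(16j^{4/3})$. The last residual is zero. Since
$\sum_j(54\eta_j)^2\le\eps/4$, repeated use of \eqref{eq:round} shows that the
concatenated edge vectors preserve squared distances within a factor in
$[1-\eps/4,\,e^{\eps/4}]$.

In each bucket of round $j$, the difference of two edge vectors is
$2p_j$-sparse, where $p_j=\exp(O(j^{2/3}\eps^{-1/2}))$. Compress each bucket with
an incoherent matrix of accuracy $\eps/4$ for this sparsity. Let $F$ be the
concatenation of the results. Its distortion is as claimed.

\emph{Dimension.} We have $\ln(4d/n_j)\le j\ln(4d/s)$. By \eqref{eq:crvw},
round $j$ contributes at most
\[
 2^{-j}s\cdot\exp\bigl(O(j^{2/3}\eps^{-1/2})+O((\ln\ln(16d/s))^c)\bigr)
\]
coordinates, where powers of $\ln j$ and the term $\ln(1/\eps)$ have been
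absorbed into the first term of the exponent. Finally, for any constant $C$,
$\sum_j2^{-j}\exp(Cj^{2/3}\eps^{-1/2})=\exp(O(\eps^{-3/2}))$.
\end{proof}

\subsection{Down Projection of Dense Inputs}

Sampling coordinates fails on vectors whose mass lies on a few of them. We
therefore first map the ball into a cube whose side does not depend on $d$.
Sparse parts of a vector fit into small tables, and the table sizes form a
geometric series. This is why the $\log d$ scales cost only a constant factor.

\begin{lemma}\label{lem:flat}
Let $d$ be a power of two, $0<\eps,\delta\le1/2$ and
$\kappa=\eps^{-1}\ln(2/\delta)$. There are a set $\Omega$ of size $2d$, a number
$\Lambda\le\exp(\kappa^{O(1)})$, and an explicit map $x\mapsto Y_x$ from $B^d$ to
$[-\Lambda,\Lambda]^\Omega$, with $Y_0=0$, such that for all $x,y\in B^d$,
\[
 \bigl|\Ex_\Omega(Y_x-Y_y)^2-\norm{x-y}^2\bigr|\le\eps\norm{x-y}^2+\delta .
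\]
\end{lemma}

\begin{proof}
Set $\eta=\sqrt\eps/27$, $T=e^{\pi/(2\eta)}\ge16$ and $\xi=\delta/(400T^2)$.
Choose $\tau\ge1/\xi$, with $\ln\tau=O(\ln^c(1/\xi))$, so that
\begin{equation}\label{eq:tau}
 4\xi^{-c}\exp\bigl(c\ln^c(\xi^{-1}\ln2t)\bigr)\le\sqrt t
 \qquad\text{for all }t\ge\tau .
\end{equation}
Put $n_j=d/(\tau T^{j-1})$ for $j\ge1$.

\emph{Separating the scales.} Let $e_0,e_1,\dots$ be orthonormal. Define
$v(\ln N)=e_0$ for $N\ge n_1$. As $N$ decreases from $n_j$ to $n_{j+1}$, let
$v(\ln N)$ turn from $e_{j-1}$ to $e_j$ along a quarter circle, at constant speed
in $\ln N$. This path is $\eta$-Lipschitz. Write
\[
 x_i\,v(\ln N_i(x))=\sum_{j\ge0}u_j(x)_i\,e_j .
\]
Then $\sum_j\norm{u_j(x)}^2=\norm x^2$. By Lemma~\ref{lem:spiral} and
\eqref{eq:identity},
\begin{equation}\label{eq:pieces}
 \Bigl|\sum_j\norm{u_j(x)-u_j(y)}^2-\norm{x-y}^2\Bigr|\le\eps\norm{x-y}^2 .
\end{equation}
For $j\ge1$, $u_j(x)_i\ne0$ implies $n_{j+2}<N_i(x)<n_j$. So $u_j(x)$ has fewer
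than $n_j$ non-zero entries, and we need only the levels $j\ge1$ with $n_j>1$.

Let $b_j(x)=\norm{u_j(x)}_\infty$. We claim that
\begin{equation}\label{eq:sup}
 d\,b_0(x)^2\le\tau T,\qquad\sum_{j\ge1}n_jb_j(x)^2\le8T^2 .
\end{equation}
The first bound follows from (R3), because $u_0(x)_i\ne0$ implies $N_i(x)>n_2$.
For the second, consider each $j\ge1$ with $u_j(x)\ne0$, and let $t_j=|x_i|$ for
an index $i$ at which $b_j(x)$ is attained. Then
$n_jb_j(x)^2\le T^2t_j^2N_x(t_j)$. If $j'\ge j+3$, then
$N_x(t_j)>16N_x(t_{j'})$, and (R2) gives $t_{j'}>2t_j$. Thus, within each residue
class of $j$ modulo $3$, the sum of $\min\{t_j^2/x_l^2,\,x_l^2/t_j^2\}$ is at most
$8/3$ for every $l\in\supp x$. By (R3), $\sum_jt_j^2N_x(t_j)\le8$, which proves
\eqref{eq:sup}.

\emph{Hashing each scale.} For $j\ge1$ take a lossless expander of capacity
$2n_j$ and loss $\xi$, with degree $D_j$ and $M_j$ buckets. By \eqref{eq:crvw}
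and \eqref{eq:tau},
\[
 M_j\le\frac{d}{2\sqrt{\tau T^{j-1}}}\le2^{-j}d .
\]
Define a function $h_{j,x}$ on the buckets. If a bucket receives exactly one edge
from $\supp u_j(x)$, coming from $i$, its value is $\sqrt{M_j/D_j}\,u_j(x)_i$.
All other values are zero. Also let $h_{0,x}=\sqrt d\,u_0(x)$, a function on
$[d]$. In all cases $\Ex h_{j,x}^2\le\norm{u_j(x)}^2$.

Let $j\ge1$ and $S=\supp u_j(x)\cup\supp u_j(y)$. A bucket that receives exactly
one edge from $S$, coming from $i$, contributes $u_j(x)_iu_j(y)_i/D_j$ to
$\Ex h_{j,x}h_{j,y}$. Each remaining edge from $S$, and each crowded bucket,
causes an error of at most $b_j(x)b_j(y)/D_j$. By \eqref{eq:crowded},
Cauchy--Schwarz and \eqref{eq:sup},
\begin{equation}\label{eq:hash}
 \sum_{j\ge0}\bigl|\Ex h_{j,x}h_{j,y}-\ip{u_j(x)}{u_j(y)}\bigr|
 \le\sum_{j\ge1}6\xi n_jb_j(x)b_j(y)\le48\xi T^2\le\delta/8 .
\end{equation}
Moreover $M_j/D_j\le2\xi^{-c}n_j$, so
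\begin{equation}\label{eq:B}
 \sum_{j\ge0}\norm{h_{j,x}}_\infty^2\le B^2:=\tau T+16\xi^{-c}T^2 .
\end{equation}

\emph{Merging the scales.} Write $d=2^m$ and $\Omega=\{\pm1\}^{m+1}$. Since $M_j$
is a power of two and at most $2^{m-j}$, we may regard $h_{j,x}$ as a function of
the first $m-j$ signs. Put
\[
 \widetilde Y_x(\omega)=\sum_{j\ge0}\omega_{m-j+1}\,
 h_{j,x}(\omega_1,\dots,\omega_{m-j}).
\]
The summands are martingale differences, so
$\Ex\widetilde Y_x\widetilde Y_y=\sum_j\Ex h_{j,x}h_{j,y}$. In particular
$\Ex\widetilde Y_x^2\le1$. Apply \eqref{eq:hash} to the pairs $(x,x)$, $(y,y)$
and $(x,y)$, and use \eqref{eq:pieces}. This gives the desired estimate for
$\widetilde Y$, with $\delta/2$ in place of $\delta$.

By \eqref{eq:B} and Azuma's inequality,
$\Pr(|\widetilde Y_x|>t)\le2e^{-t^2/(2B^2)}$, and so
$\Ex\widetilde Y_x^4\le16B^4$. Let $Y_x$ be $\widetilde Y_x$ clipped to
$[-\Lambda,\Lambda]$, with $\Lambda=64B^2/\delta$. Clipping moves each function
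by at most $4B^2/\Lambda=\delta/16$ in $L^2$. All distances are at most $2$, so
their squares change by at most $\delta/2$. Finally, $\ln(1/\xi)=O(\kappa)$, and
hence $\ln\Lambda=\kappa^{O(1)}$.
\end{proof}

We now cut $\Omega$ into blocks, using expander walks as an extractor in the
manner of Zuckerman~\cite{Zuck}.

\begin{theorem}\label{thm:family}
Let $d\ge1$, $0<\eps,\delta\le1/2$ and $\kappa=\eps^{-1}\ln(2/\delta)$. There are
explicit $(\eps,\delta)$-families for $B^d$ with
\begin{itemize}
\item[(a)] size at most $d\kappa^{O(1)}$ and width at most $\exp(\kappa^{O(1)})$;
\item[(b)] size at most $d\qp(\kappa)$ and width at most $\qp(\kappa)$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to obtain errors $O(\eps)$ and $O(\delta)$. Pad $d$ to a power of two
and apply Lemma~\ref{lem:flat}. Choose $\ell=\kappa^{O(1)}$ so that
$16\Lambda^2e^{-c_1\eps^2\ell}\le\delta$.

If $|\Omega|\le8^\ell$, use $\Omega$ as the only block. Otherwise, duplicating
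$\Omega$ once if necessary, identify it with the walks $v_0,\dots,v_\ell$ in a
Margulis graph on a set $V$. For $i\in[\ell]$ and $v\in V$, the block $(i,v)$
consists of the $8^\ell$ walks with $v_i=v$. To each block associate the map that
restricts $Y_x$ to the block and divides by the square root of the block size.
These maps have total size at most $\ell|\Omega|$.

Fix $x,y$, and let $f=(Y_x-Y_y)^2$, which takes values in $[0,4\Lambda^2]$. The
squared distance in block $(i,v)$ is the average $f_{i,v}$ of $f$ over that
block. Let $A_i=\{v:f_{i,v}>\Ex f\}$ have density $\mu_i$. Since
$\Ex_vf_{i,v}=\Ex f$,
\[
 \Ex_{i,v}|f_{i,v}-\Ex f|
 =2\,\Ex_\Omega\Bigl[f\cdot\frac1\ell\sum_{i=1}^\ell(1_{A_i}(v_i)-\mu_i)\Bigr]
 \le2\eps\,\Ex f+\delta ,
\]
where the inequality is \eqref{eq:chernoff}. With Lemma~\ref{lem:flat}, this
proves (a).

For (b), write the width in (a) as $2^n$, so that $n=\kappa^{O(1)}$. Compose each
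map in (a) with each linear map $z\mapsto\sqrt A\,(Uz)_a$ from \eqref{eq:fhs},
separating real and imaginary parts. The width becomes $\qp(\kappa)$, and the
size grows by a factor $\qp(\kappa)$. By \eqref{eq:fhs}, applied to the
difference in each block, the error grows by at most $\eps\,\Ex f$.
\end{proof}

\subsection{Up Projection in Low Dimension}\label{ss:up}

In dimension $k=\qp(\kappa)$ we can afford to enumerate all seeds of a randomized
map. The next lemma uses standard methods: repeated squaring of
sketches~\cite{Ahle,SWYZ}, and recycling of seeds along expanders~\cite{INW}.

\begin{lemma}\label{lem:inner}
Let $k,r$ be positive integers, $R\ge1$ and $0<\eps\le1/2$. There are maps $g$,
taking values in unit vectors, with the following properties.
\begin{itemize}
\item[(a)] On $S^{k-1}$, the inner product $\ip{g(z)}{g(z')}$ is within $\eps$ of
$\ip z{z'}^r$, and $g$ has at most $(2kr/\eps)^{O(\log2r)}$ coordinates.
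\item[(b)] On $\R^k$, the inner product $\ip{g(z)}{g(z')}$ is within $\eps$ of
$e^{-\norm{z-z'}^2/2}$ whenever $\norm z,\norm{z'}\le R$, and $g$ has at most
$(2k/\eps)^{O(\log2k)}\ln2R$ coordinates.
\end{itemize}
These maps can be evaluated in time polynomial in the stated bounds, and built in
time polynomial in those bounds and $R$. With a longer deterministic search, the
numbers of coordinates can be made $O(k\eps^{-2}\ln(2r/\eps))$ and
$O(k\eps^{-2}\ln(2R/\eps))$ respectively.
\end{lemma}

\begin{proof}
(a) Let $W$ have $m$ rows and four-wise independent entries $\pm m^{-1/2}$. It can
be drawn from an explicit set of size polynomial in its dimensions. For unit
vectors $a,a'$, the product $\ip{Wa}{Wa'}$ has mean $\ip a{a'}$ and variance at
most $2/m$~\cite{AMS}. By \eqref{eq:normalize},
\[
 \Ex\,|\ip{\nu(Wa)}{\nu(Wa')}-\ip a{a'}|\le\gamma:=3\sqrt{2/m}.
\]
Starting from $z_1=z$, reach $z_r$ in at most $2\log_2r$ steps of the forms
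$z_{2j}=\nu(W(z_j\otimes z_j))$ and $z_{j+1}=\nu(W(z_j\otimes z))$, with a fresh
$W$ at each step. The errors
$\mathrm{err}_j=\Ex|\ip{z_j}{z_j'}-\ip z{z'}^j|$ satisfy
$\mathrm{err}_{2j}\le2\,\mathrm{err}_j+\gamma$ and
$\mathrm{err}_{j+1}\le\mathrm{err}_j+\gamma$. Hence
$\mathrm{err}_r\le(r-1)\gamma$. Take $m=\lceil18r^2/\eps^2\rceil$, and let $g(z)$
be the normalized concatenation of $z_r$ over all choices of the matrices.

(b) It suffices to find a multiset of frequencies $w$ with
$|\Ex_we^{\mathrm i\ip wu}-e^{-\norm u^2/2}|\le\eps$ whenever
$\norm u_\infty\le2R$. We then let $g(z)$ be the normalized list of the pairs
$(\cos\ip wz,\sin\ip wz)$.

Let $\lambda$ be a small constant times $\eps/k$, and consider one dimension
first. Discretize the standard Gaussian distribution to $(R/\lambda)^{O(1)}$
points of magnitude at most $(R/\lambda)^{O(1)}$, moving it by at most
$\lambda/R$ on average. By Lipschitz continuity, it is enough to control a grid
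of $(R/\lambda)^{O(1)}$ values of $u$. Hoeffding's inequality shows that
$O(\lambda^{-2}\ln(R/\lambda))$ samples give error $O(\lambda)$. The method of
conditional expectations finds them in polynomial time~\cite{Raghavan}. Take
their number to be a power of four.

To double the dimension, place the current multiset on the vertices of a Margulis
graph. Concatenate the two endpoints of each walk of a suitable even length
$O(\log(1/\lambda))$. The size is multiplied by $\lambda^{-O(1)}$, and by
\eqref{eq:mixing} an error $\gamma$ becomes at most $2\gamma+\lambda$. After
$\lceil\log_2k\rceil$ doublings the error is $O(k\lambda)\le\eps$.

For the last claim, round the input to an $\Omega(\eps/r)$-net of the sphere, or
to an $\Omega(\eps)$-net of the ball of radius $R$. Factor the kernel matrix of
the net, apply the deterministic Johnson--Lindenstrauss algorithm~\cite{EIO} to
the resulting unit vectors and the origin, and normalize.
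\end{proof}

\subsection{Error Bounds for Deterministic Maps}

Algorithm~\ref{alg:main} composes the two projections.

\begin{algorithm}[t]
\caption{\textsc{Deterministic Down/Up Feature Map}}\label{alg:main}
\textbf{Input:} A point $x$, a family $\pi_1,\dots,\pi_L$, and a map $g$ from
Lemma~\ref{lem:inner}\\
\textbf{Output:} A feature vector $G(x)$
\begin{algorithmic}[1]
\State \textbf{Down project:} For each $i$, set $z_i=\nu(\pi_i(x))$ for the
polynomial kernel, or $z_i=\sqrt r\,\pi_i(x)$ for the Gaussian kernel.
\State \textbf{Up project:} Return $G(x)=L^{-1/2}(g(z_1),\dots,g(z_L))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d,r$ be positive integers, $q\ge0$, $0<\eps\le1/2$ and
$\kappa=\eps^{-1}\ln4r$. Consider either
\[
 \K(x,y)=\Bigl(\frac{\ip xy+q}{1+q}\Bigr)^r\ \text{ on }X=S^{d-1},
 \qquad\text{or}\qquad
 \K(x,y)=e^{-r\norm{x-y}^2/2}\ \text{ on }X=B^d .
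\]
There is a deterministic map $G:X\to\R^E$ with
$|\ip{G(x)}{G(y)}-\K(x,y)|\le\eps$ for all $x,y\in X$, in each of the following
forms.
\begin{itemize}
\item[(i)] $E\le d\qp(\kappa)$. The map is built in time $(dr)^{O(1)}\qp(\kappa)$
and evaluated in $d\qp(\kappa)$ operations.
\item[(ii)] $E\le d\kappa^{O(1)}$. Building the map takes additional time that
depends only on $r$ and $\eps$.
\item[(iii)] If $X$ is restricted to its $s$-sparse points, then
\[
 E\le s\qp(\kappa)\exp\bigl(O(\eps^{-3})+O((\ln\ln(16d/s))^c)\bigr).
\]
The map is built and evaluated in time polynomial in $d$, $r$ and this bound.
\end{itemize}
\end{theorem}

\begin{proof}
We bound the error by $O(\eps)$, which suffices after rescaling. Running times
are verified in \S\ref{ss:time}. We begin with (i).

\emph{Gaussian kernel.} Use an $(\eps,\eps/r)$-family from
Theorem~\ref{thm:family}(b), and the map of Lemma~\ref{lem:inner}(b) with
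$R=\sqrt{r/\eps}$. Setting $y=0$ in \eqref{eq:family} gives
$\Ex_i\norm{\pi_i(x)}^2\le2$. So, for all but a fraction $4\eps$ of the indices,
both $\sqrt r\,\pi_i(x)$ and $\sqrt r\,\pi_i(y)$ have norm at most $R$. Put
$a=r\norm{x-y}^2/2$ and $a_i=r\norm{\pi_i(x)-\pi_i(y)}^2/2$. Since $g$ takes unit
values,
\[
 \ip{G(x)}{G(y)}=\Ex_ie^{-a_i}+O(\eps).
\]
For $a,a'\ge0$ we have $|e^{-a'}-e^{-a}|\le4|a'-a|/(1+a)$. Indeed, the left side
is at most $e^{-a/2}|a'-a|$ if $a'\ge a/2$, and at most $\min\{1,|a'-a|\}$
otherwise. By \eqref{eq:family}, $\Ex_i|a_i-a|\le\eps(1+a)$. Therefore
$|\Ex_ie^{-a_i}-e^{-a}|\le4\eps$.

\emph{Reduction to $q=0$.} Replace $x$ by $(x,\sqrt q)/\sqrt{1+q}$. This adds one
to the dimension and at most one to the sparsity.

\emph{Degree $r\le1/\eps$.} Use an $(\eps/r,\eps/r)$-family and the map of
Lemma~\ref{lem:inner}(a). Apply \eqref{eq:family} to $(x,0)$, $(y,0)$ and
$(x,y)$. Polarization and \eqref{eq:normalize} give
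\[
 \Ex_i\,|\ip{\nu(\pi_i(x))}{\nu(\pi_i(y))}-\ip xy|\le9\eps/r .
\]
The function $t^r$ is $r$-Lipschitz on $[-1,1]$, so the total error is at most
$10\eps$.

\emph{Degree $r>1/\eps$.} For $0\le u\le r$ we have
$0\le e^{-u}-(1-u/r)^r\le u^2e^{-u}/r$. Together with parity, this gives
\[
 \bigl|t^r-e^{-r(1-t)}-(-1)^re^{-r(1+t)}\bigr|\le4e^{-2}/r+e^{-r}\le1/r
 \qquad(|t|\le1).
\]
Let $G_0$ be the Gaussian map above, and set
$G(x)=(G_0(x)+(-1)^rG_0(-x))/\sqrt2$. On the sphere,
$\norm{x\mp y}^2/2=1\mp\ip xy$, so the error is $O(\eps)$.

In every case the width is $\qp(\kappa)$ and $g$ has $\qp(\kappa)$ coordinates.
This proves the size bound in (i).

For (ii), use Theorem~\ref{thm:family}(a) and the last claim of
Lemma~\ref{lem:inner}. Then $g$ has $k\kappa^{O(1)}$ coordinates, so
$E\le Lk\kappa^{O(1)}\le d\kappa^{O(1)}$.

For (iii), take $F$ from Theorem~\ref{thm:sparse} with accuracy $\eps'$, and an
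$(\eps',\delta')$-family $\pi_i$ for $B^m$. The maps $x\mapsto2\pi_i(F(x)/2)$ form
an $(O(\eps'),O(\delta'))$-family for the $s$-sparse points of $B^d$. The
arguments above use nothing else about the family. They require only
$\eps'=\Omega(\eps^2)$, which gives the stated size.
\end{proof}

For fixed $r$ and $\eps\le1/10$, Theorem~\ref{thm:main} and
Lemma~\ref{lem:lower} show that explicit maps for $\ip xy^r$ attain the optimal
size $\Theta(d)$. With $\eps$ fixed and $r$ growing, the size in (ii) is optimal
up to a power of $\log r$.

\subsection{Efficient Map Generation}\label{ss:time}

In Lemma~\ref{lem:flat}, expanders are needed only if $\tau<d$. In that case
$1/\xi<d$ and $D_j=O(M_j)=O(d)$, so they are built in time polynomial in $d$.
The blocks of Theorem~\ref{thm:family} are stored as index lists of total length
$O(\ell d)$. Together with Lemma~\ref{lem:inner} and Theorem~\ref{thm:sparse},
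this gives the construction times. The search in (ii) takes place in a dimension
bounded in terms of $r$ and $\eps$.

For evaluation, all soft ranks can be computed by prefix sums once the
coordinates are sorted. To sort in linear time, first set coordinates of
magnitude below $\delta/\sqrt d$ to zero, and round the others toward zero to
$O(\log(1/\delta))$ significant bits. This keeps $x$ in the ball and moves it by
$O(\delta)$, so it changes \eqref{eq:family} by only $O(\delta)$. Radix sort then
takes $O(d\log(1/\delta))$ operations.

Filling the hash tables costs $O(\sum_jM_j)=O(d)$, since expansion forces
$n_jD_j=O(M_j)$. The function $Y_x$ is computed in one pass over a binary tree
with $2d$ leaves. Forming the blocks, applying the matrices $U$ and evaluating
$g$ each cost $d\qp(\kappa)$. This completes the proof of
Theorem~\ref{thm:main}.

\section{Classification Using Deterministic Maps}

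Let $h(x)=\sum_j\alpha_j\K(x_j,x)$ be a kernel classifier with $x_j\in X$, and put
$w=\sum_j\alpha_jG(x_j)$. Theorem~\ref{thm:main} gives
\[
 \sup_{x\in X}|\ip w{G(x)}-h(x)|\le\eps\norm\alpha_1 .
\]
The linear model therefore agrees in sign with $h$ wherever
$|h(x)|>\eps\norm\alpha_1$. There is no failure probability, and the training
and test points may be chosen with full knowledge of $G$. The vector $w$ is
accumulated in one pass, and separate machines need no shared seed.

The same down projection serves other kernels and binary codes.

\begin{corollary}
Fix $\eps>0$.
\begin{itemize}
\item[(a)] Let $f(t)=\sum_ja_jt^j$ be fixed, with $a_j\ge0$ and $f(1)<\infty$.
Then $f(\ip xy)$ has an explicit feature map on $S^{d-1}$ with uniform error
$\eps$ and $O_{f,\eps}(d)$ features.
\item[(b)] There is an explicit map from $S^{d-1}$ to binary strings of length
$O_\eps(d)$ under which, for every pair $x,y$, the relative Hamming distance is
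within $\eps$ of $\arccos\ip xy/\pi$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), truncate the series where its tail is below $\eps/2$, and concatenate
the maps for the remaining degrees with weights $\sqrt{a_j}$.

For (b), take a family of size $O_\eps(d)$ and width $k=O_\eps(1)$ with
sufficiently small errors. By \eqref{eq:normalize} and the uniform continuity of
$\arccos$, the maps $\nu\circ\pi_i$ preserve each angle within $\eps/2$ on
average. A uniformly random hyperplane in $\R^k$ separates two unit vectors with
probability equal to their angle divided by $\pi$. A sufficiently fine
discretization of this distribution, depending only on $k$ and $\eps$, has the
same property within $\eps/2$ for all pairs. Record the side of each
$\nu(\pi_i(x))$ with respect to each of these hyperplanes.
\end{proof}

\section{Conclusions and Future Work}

For fixed degree or radius and fixed accuracy, polynomial and Gaussian kernels
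have deterministic, uniformly accurate feature maps of linear size that are
computable in linear time. Sparse vectors have explicit near-isometric embeddings
of dimension $s\cdot\exp(\mathrm{poly}\log\log(d/s))$ at fixed distortion. Both
results come from allowing the down projection to be non-linear.

The constants are far too large for practical use, and we report no experiments.
The main open question is the dependence on accuracy. Random maps pay about
$\eps^{-2}$. Our efficiently constructed maps pay a quasi-polynomial in $1/\eps$
for dense inputs, and an exponential of a power of $1/\eps$ for sparse inputs. We
also do not obtain explicit \emph{linear} Euclidean sections or restricted
isometries. It would be interesting to know which of their other applications
can use non-linear maps in their place.

\end{document}
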